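# On Sharp Bandwidth Limits for Cross Validated Log Likelihood Selection in Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cross validated log likelihood (CVLL) chooses among constraints on a spectral density matrix by smoothing the periodogram over $m$ of the $n$ Fourier frequencies. We determine how fast $m$ may grow. The series is Gaussian, of fixed dimension, with a positive definite and twice continuously differentiable spectral density matrix. The bandwidth is nonrandom and common to the candidates, with $m\to\infty$ and $m/n\to0$. Suppose that a correct constraint is nested in another of larger asymptotic variance, both being expressed by smooth maps of polynomial growth. The former is selected with probability tending to one if $m=o(n^{4/5})$. The condition relaxes to $m=o(n^{5/6})$ if it is convex and to $m=o(n^{8/9})$ if its expression is efficient, and disappears if both hold. Examples show that all three rates are sharp. In particular, in dimension at least four, graph selection is consistent for all such series if and only if $m=o(n^{8/9})$.

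**Key Words.** bandwidth; consistency; counterexample; cross validation; graphical model; oversmoothing; separable correlation; statistical curvature.

## 1 Introduction

Let $X_1,\dots,X_n$ be observations of a stationary $r$-variate series with spectral density matrix $f$. Independence, separability and conditional independence of the components can each be written as $G(\theta,f(\lambda))=f(\lambda)$ for a suitable map $G$. Matsuda, Yajima and Tong call such a map a *characterization*. They choose among characterizations by applying each to a leave-one-out average of $m$ periodogram ordinates and evaluating the Whittle likelihood. We cite their manuscript as MYT and quote its assumptions and numbering; a revised version is Matsuda, Yajima and Tong (2006).

For Gaussian series with smooth positive definite spectra, MYT show that this criterion selects the correct characterization of least asymptotic variance, provided that $m$ is of order $n^\beta$ with $1/2<\beta<2/3$. Such consistency fails for leave-one-out selection of linear models (Shao, 1993), but holds for the order of a nonparametric autoregression (Cheng and Tong, 1992).

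Tests of a single characterization were developed by Eichler (2008) and Yajima and Matsuda (2009). The latter allow $1/2<\beta<3/4$, and point out that this still excludes the order $n^{4/5}$ which is optimal for estimation. Another line of work uses the CVLL to choose the bandwidth of a given estimator; see Hurvich (1985), Beltrão and Bloomfield (1987), Robinson (1991) and Hsieh and Hurvich (2026). To our knowledge, none of these results identifies the bandwidth at which selection between constraints breaks down.

One might expect breakdown at $n^{4/5}$, where squared bias overtakes variance. However, two nested candidates share most of their bias. We show that the remainder depends on two properties of the smaller candidate. It is *flat* if the matrices satisfying it form a convex set, and *efficient* if its derivative is an orthogonal projection in the Fisher metric. Under the conditions of Sections 2 and 3, which include Gaussianity, $m\to\infty$ and $m/n\to0$, the exact requirement for consistency over each class is given in Table 1.

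| | $G$ arbitrary | $G$ efficient |
|---|---|---|
| **constraint arbitrary** | $m=o(n^{4/5})$ | $m=o(n^{8/9})$ (graphical models) |
| **constraint flat** | $m=o(n^{5/6})$ (separability, as expressed by MYT) | no further condition (independence) |

Table 1: Sharp bandwidth conditions for nested comparisons.

Thus the three principal examples of MYT have three different limits. Beyond $n^{5/6}$, the choice between separability and no constraint is typically a fair coin toss. Beyond $n^{8/9}$, there is a four-dimensional moving average for which a false edge is selected with probability tending to one. The link between efficiency and orthogonality, and the role of curvature, are classical in parametric estimation (Efron, 1975; Amari, 1985). Here we apply these ideas to smoothing bias.

Section 2 fixes notation and Section 3 states the general results. Sections 4 and 5 give the examples and the application to graphs. All proofs are in the Appendix.

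## 2 The CVLL criterion

Let $\mathcal H$ be the real vector space of $r\times r$ Hermitian matrices and $\mathcal P$ its positive definite cone. A star denotes the conjugate transpose, and $|\cdot|$ a Euclidean or operator norm. For $x,A,B\in\mathcal H$ and $y\in\mathcal P$, put
$$
\ell(x,y)=\log\det y+\mathrm{tr}(xy^{-1}),\qquad \langle A,B\rangle_y=\mathrm{tr}(y^{-1}Ay^{-1}B).
$$
The derivative of $\ell(x,\cdot)$ at $y$ is $\langle y-x,\cdot\rangle_y$. For $x\in\mathcal P$ its unique minimum is at $y=x$, with Hessian $\langle\cdot,\cdot\rangle_x$.

By a *characterization* we mean a $C^3$ map $G:\Theta\times\mathcal P\to\mathcal P$ which commutes with complex conjugation and satisfies, for some constant $C$,
$$
|G(\theta,y)|+|G(\theta,y)^{-1}|\le C(|y|+|y^{-1}|)^C. \tag{1}
$$
Here $\Theta$ is a neighbourhood of a parameter vector $\theta_0$, which may be absent. Condition (1) is not in MYT. It lets us treat arbitrarily slow growth of $m$, and it holds in all our examples. Candidates with different parameters are given a common one by concatenation.

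Let $u$ be positive, even and continuous on $[-1/2,1/2]$, with $\int u=1$ and $u\le u(0)$. For even $m$, let $w_k$ be proportional to $u(k/m)$ for $0<|k|\le m/2$ and zero otherwise, with $\sum w_k=1$. Put
$$
h=m/n,\qquad \kappa=\int u^2,\qquad \mu_i=\int(2\pi x)^iu(x)\,dx .
$$
MYT use $u\equiv1$, for which $\kappa=1$, $\mu_2=\pi^2/3$ and $\mu_4=\pi^4/5$.

For integers $j$, define $\lambda_j=2\pi j/n$, $f_j=f(\lambda_j)$ and
$$
W_j=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-it\lambda_j},\quad I_j=W_jW_j^*,\quad \hat f_j=\sum_kw_kI_{j+k},\quad \bar f_j=\sum_kw_kf_{j+k}.
$$
A bar always denotes this local average, and $\sum_j$ runs over $1\le j\le N=[n/2]$. Given an estimator $\hat\theta$, the criterion to be minimized is
$$
\mathrm{CVLL}(G)=\sum_j\ell\big(I_j,G(\hat\theta,\hat f_j)\big).
$$

## 3 Asymptotic properties of the CVLL criterion

As in MYT, $G$ is in *Category II* if $G(\theta_0,f(\lambda))=f(\lambda)$ for every $\lambda$, and in *Category I* otherwise. We use the following assumptions.

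**A1** $\{X_t\}$ is real, stationary and Gaussian with mean zero, and $r$ is fixed.

**A2** $f(\lambda)\in\mathcal P$ for every $\lambda$.

**A3** The periodic function $f$ is $C^2$ on the real line.

**A4** $m=m(n)$ is nonrandom, $m\to\infty$ and $m/n\to0$.

**A5** $\hat\theta-\theta_0=O_p(n^{-1/2})$.

Write $DG$ for the derivative in $(\theta,y)$, and $P(y):\mathcal H\to\mathcal H$ for the derivative of $G(\theta_0,\cdot)$ at $y$. For $G$ in Category II, the variance constant in equation (7) of MYT can be written as
$$
\mathrm{AMISE}(G)=\frac1{2\pi}\int_0^\pi\|P(f(\lambda))\|_{HS}^2\,d\lambda ,
$$
where the Hilbert–Schmidt norm refers to $\langle\cdot,\cdot\rangle_{f(\lambda)}$.

Our first result expands the criterion about $\bar f_j$ instead of $f_j$, so that the bias is kept exactly. Put
$$
\epsilon_j=I_j-f_j,\quad \xi_j=\hat f_j-\bar f_j,\quad \delta=\hat\theta-\theta_0,\quad z_j=(\theta_0,\bar f_j),\quad \zeta_j=(\delta,\xi_j),\quad g_j=G(z_j).
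$$

**Theorem 1.** *Under A1–A5,*
$$
\mathrm{CVLL}(G)=\sum_j\ell(f_j,g_j)+L(G)+O_p(n/m),
$$
*where*
$$
L(G)=\sum_j\Big\{\mathrm{tr}(\epsilon_jg_j^{-1})+\langle g_j-f_j,DG(z_j)\zeta_j\rangle_{g_j}\Big\}=O_p(n^{1/2}).
$$
*If $G$ is in Category II, the $O_p(n/m)$ term equals $\dfrac{\kappa n}{2m}\{\mathrm{AMISE}(G)+o_p(1)\}$.*

In particular, $\mathrm{CVLL}(G)/n$ converges in probability to $(2\pi)^{-1}\int_0^\pi\ell(f,G(\theta_0,f))\,d\lambda$. This gives the following.

**Corollary 1.** *Under A1–A5, a characterization in Category II has smaller CVLL than one in Category I with probability tending to one.*

Only comparisons within Category II can therefore restrict the bandwidth further.

**Definition 1** (nesting). *$G_0$ is nested in $G_1$ if, as maps of $y$ for each $\theta$,*
$$
G_0\circ G_0=G_0\circ G_1=G_1\circ G_0=G_0 .
$$

Every idempotent characterization is nested in *no constraint*, the map $G_1(\theta,y)=y$.

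**Definition 2** (flatness and efficiency). *Let $G$ be idempotent and $M=\{y:G(\theta_0,y)=y\}$. We call $G$ flat if $M$ is convex. We call it efficient if, for each $y\in M$, the projection $P(y)$ is orthogonal for $\langle\cdot,\cdot\rangle_y$.*

The squared Hilbert–Schmidt norm of a projection is at least its rank, with equality exactly when it is orthogonal. An efficient $G$ thus has the least AMISE among idempotent expressions of the same constraint, which is the choice recommended in Section 4 of MYT.

For two characterizations $G_0,G_1$, with derivatives $P_0,P_1$, write
$$
\Delta=\mathrm{CVLL}(G_1)-\mathrm{CVLL}(G_0),\qquad \mathcal A=\mathrm{AMISE}(G_1)-\mathrm{AMISE}(G_0).
$$

**Theorem 2.** *Assume A1–A5. Let $G_0$ be in Category II and nested in $G_1$, with $\mathcal A>0$. Then $\Pr(\Delta>0)\to1$ in each of the following cases:*

1. *$m=o(n^{4/5})$;*
2. *$G_0$ is flat and $m=o(n^{5/6})$;*
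3. *$G_0$ is efficient and $m=o(n^{8/9})$;*
4. *$G_0$ is flat and efficient;*
5. *$G_0$ is efficient and $\{P_1(f(\lambda))-P_0(f(\lambda))\}f''(\lambda)\ne0$ for some $\lambda\in[0,\pi]$.*

**Theorem 3.** *The rates in cases 1, 2 and 3 are sharp for every $u$. If $m$ satisfies A4 but violates one of them, there are a finite moving average and a characterization $G_0$ which satisfy all other hypotheses of that case, with $G_1$ equal to no constraint, and for which $\liminf\Pr(\Delta>0)<1$.*

## 4 Examples of characterizations

In this section $G_1$ is no constraint, so that $\mathrm{AMISE}(G_1)=r^2/2$.

**Example 1.** (independent sub-series) Let $G_0$ keep given diagonal blocks of $y$ and set the other entries to zero. It is flat. It is also efficient, as a special case of the graphical models of Section 5. Hence A4 alone suffices.

**Example 2.** (separable correlations) Let $f(\lambda)=\sigma\varphi(\lambda)$, where $\sigma$ is the variance matrix of $X_t$ and $\varphi$ is scalar with $\int_{-\pi}^\pi\varphi=1$. With $\sigma_d$ the diagonal part of $\sigma$, the expression used by MYT and by Yajima and Matsuda (2009) is
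$$
G_0(\sigma,y)=\sigma\,\mathrm{tr}(\sigma_d^{-1}y)/r. \tag{2}
$$
We take $\hat\sigma=n^{-1}\sum_tX_tX_t'$, which satisfies A5. The set $M$ is a ray, so $G_0$ is flat. Put $\varrho=\sum_{a\ne b}\sigma_{ab}^2/(\sigma_{aa}\sigma_{bb})$. Equation (13) of MYT gives $\mathrm{AMISE}(G_0)=(1+\varrho/r)/2$, so $\mathcal A>0$ for $r\ge2$.

**Proposition 1.** *Assume A1–A4, with $\sigma$ not diagonal and $\varphi$ not constant. Put*
$$
c_\varphi=\int_{-\pi}^\pi\frac{\varphi''}{\varphi}\,d\lambda,\qquad \tau^2=\frac{\mu_2^2\varrho}{8\pi}\int_0^\pi\Big(\frac{\varphi''}{\varphi}-c_\varphi\varphi\Big)^2d\lambda .
$$
*Then $\tau>0$ and, with $\Phi$ the standard normal distribution function,*
$$
\Pr(\Delta>0)-\Phi\Big(\frac{\kappa\mathcal A}{2\tau}\,\frac{n^{5/2}}{m^3}\Big)\to0 .
$$

For every such process, therefore, $m=o(n^{5/6})$ is necessary and sufficient, and the probability tends to $1/2$ when $m/n^{5/6}\to\infty$. The restriction disappears if (2) is replaced by $\sigma\,\mathrm{tr}(\sigma^{-1}y)/r$. The derivative of this map at $y\in M$ is $A\mapsto y\langle y,A\rangle_y/\langle y,y\rangle_y$, so it is flat and efficient.

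**Example 3.** (deleting a regression coefficient) For an index set $Z$ with complement $Y$, the matrices
$$
y_{ZZ},\qquad \beta_y=y_{YZ}y_{ZZ}^{-1},\qquad C_y=y_{YY}-\beta_yy_{ZY} \tag{3}
$$
are smooth coordinates on $\mathcal P$. Take $r=3$ and $Z=\{1,2\}$. Let $G_0$ set the first entry of $\beta_y$ to zero and keep the other coordinates. This idempotent characterization expresses the conditional independence of components 1 and 3 given component 2.

**Proposition 2.** *Let $V_t$ be independent $N(0,\Sigma)$ vectors with $\Sigma_{ab}=2^{-|a-b|}$. Let $X_t=(V_{t,1},V_{t-k,2},V_{t,3})'$ for a fixed integer $k\ge1$. Then $G_0$ is in Category II and $\mathcal A=2/3$. Under A4,*
$$
\frac{2m}{n}\Delta=\frac{2\kappa}3+o_p(1)-\Big\{\frac{\mu_2^2}{27}+o_p(1)\Big\}\frac{k^4m^5}{n^4}.
$$

## 5 Application to graphical models

The partial correlation graph of $\{X_t\}$ joins $a$ and $b$ unless $(f^{-1})_{ab}$ vanishes identically (Dahlhaus, 2000). For an edge set $E$, let $\mathcal L_E\subset\mathcal H$ consist of the matrices whose off-diagonal entries vanish outside $E$. The characterization used by MYT is covariance selection (Dempster, 1972; Speed and Kiiveri, 1986). That is, $g=G_E(y)$ is the unique element of $\mathcal P$ with
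$$
g^{-1}\in\mathcal L_E,\qquad \mathrm{tr}\{(g-y)B\}=0\quad\text{for all }B\in\mathcal L_E. \tag{4}
$$
Equivalently, $g^{-1}$ minimizes $\mathrm{tr}(yK)-\log\det K$ over $K\in\mathcal L_E\cap\mathcal P$.

This function of $K$ has a positive definite Hessian, so $G_E$ is smooth. Taking $B$ equal to the identity and to $g^{-1}$ gives $\mathrm{tr}\,g=\mathrm{tr}\,y$ and $\mathrm{tr}(yg^{-1})=r$, which imply (1). By (4), $G_E$ is nested in $G_{E'}$ when $E\subset E'$.

Differentiating (4) at $y\in M$ shows that $P(y)A\in y\mathcal L_Ey$ and that $A-P(y)A$ is $\langle\cdot,\cdot\rangle_y$-orthogonal to this space. Hence $G_E$ is efficient, and $\mathrm{AMISE}(G_E)=r/2+\sharp E$, in agreement with Theorem 3 of MYT.

Let $\hat E$ minimize $\mathrm{CVLL}(G_E)$ over all graphs. Call $m$ *adequate for $E$* if $\Pr(\hat E=E)\to1$ for every process satisfying A1–A3 whose graph is $E$.

**Theorem 4.** *Let $m$ satisfy A4.*

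1. *If every connected component of $E$ is complete, $m$ is adequate for $E$.*
2. *For any other $E$, $m$ is adequate if $m=o(n^{8/9})$. If $\limsup m/n^{8/9}=\infty$, some process satisfying A1–A3 with graph $E$ has $\liminf\Pr(\hat E=E)=0$.*
3. *For $r\ge4$, $m$ is adequate for all graphs if and only if $m=o(n^{8/9})$.*

The necessity in part 3 comes from the following example.

**Theorem 5.** *For each $u$ there is a constant $c_u>0$ with the following property. For every integer $k\ge1$, there is a four-dimensional finite moving average satisfying A1–A3, whose graph $E$ lacks only the edge $\{3,4\}$, such that under A4*
$$
\frac{2m}{n}\Delta=\kappa+o_p(1)-\{c_u+o_p(1)\}\frac{k^8m^9}{n^8},
$$
*where $G_0=G_E$ and $G_1$ is no constraint. For $u\equiv1$ one may take $c_u=2\pi^8/675$ and*
$$
\begin{aligned}
X_{t,1}&=e_{t,1}, & X_{t,3}&=X_{t-k,1}+X_{t,2}+e_{t,3},\\
X_{t,2}&=X_{t-k,1}+e_{t,2},\quad & X_{t,4}&=X_{t-2k,1}-2X_{t-k,2}+e_{t,4},
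\end{aligned}\tag{5}
$$
*with independent standard normal $e_{t,a}$.*

Take (5) with $k=1$, $u\equiv1$ and $m\sim cn^{8/9}$. With probability tending to one, the true graph is selected if $c<\{675/(2\pi^8)\}^{1/9}\approx0.69$, and the complete graph is selected if $c$ exceeds this value.

**Remark 1.** For $m=o(n^{8/9})$, Theorem 2 applies to every nested pair of correct graphs, so the backward elimination of MYT is also consistent. In Theorem 5, above the threshold, it stops at the complete graph.

**Remark 2.** By case 5 of Theorem 2, failure for graphs requires the leading biases of two fits to agree at every frequency. The exponent $8/9$ is thus a worst-case limit, whereas $5/6$ is the typical limit in Example 2.

## Discussion

The bandwidths available to the CVLL depend on the shape of a constraint and on the way it is expressed. For nested comparisons with a flat or efficient smaller candidate, they include the order $n^{4/5}$ used for estimation. No weight function in our class changes the exponents.

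For an individual graph with an incomplete component, Theorem 4 determines the exponent, but does not in general settle the boundary case $m\asymp n^{8/9}$. We have not treated random bandwidths, negative weights or non-Gaussian series.

## APPENDIX

### Proofs

The letters $c$ and $C$ denote positive constants, and all order terms are uniform in $j$. The symmetry of the weights and A3 give
$$
\bar f_j-f_j=\tfrac12\mu_2h^2f''(\lambda_j)+o(h^2). \tag{6}
$$
The lemmas are stated and proved at the end.

**Proof of Theorem 1.** Put $\psi_j(z)=\ell(f_j,G(z))$ and $K(z)=G(z)^{-1}$. Then
$$
\ell(I_j,G(z))=\psi_j(z)+\mathrm{tr}\{\epsilon_jK(z)\}.
$$
We expand this to second order about $z_j$ and evaluate it at $z_j+\zeta_j$.

The points $z_j$ lie in a fixed compact subset of $\Theta\times\mathcal P$. Fix a small $c$ and work on the event $|\delta|\le c$, whose probability tends to one. The remainder is at most
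$$
C(1+|\epsilon_j|)(|\hat f_j|+|\hat f_j^{-1}|)^C(|\xi_j|^3+|\delta|^3).
$$
For $|\xi_j|\le c$ this is Taylor's theorem. For $|\xi_j|>c$ the expression bounds both the Taylor polynomial and, by (1), the function itself. By Lemma 1 and Hölder's inequality, the remainders sum to $O_p(nm^{-3/2})=o_p(n/m)$.

The terms of order zero and the terms $D\psi_j(z_j)\zeta_j$ give $\sum_j\ell(f_j,g_j)+L(G)$. Lemma 1(ii) and A5 show that $L(G)=O_p(n^{1/2})$.

Consider the other terms containing $\delta$.

- Those bilinear in $(\epsilon_j,\delta)$ sum to $O_p(1)$, by Lemma 1(ii).
- Those containing $\delta$ twice sum to $O_p(1)$.
- Those containing both $\delta$ and $\xi_j$ sum to at most $C|\delta|\sum_j(1+|\epsilon_j|)|\xi_j|=O_p((n/m)^{1/2})$.

By Lemma 2, the terms which remain sum to
$$
\frac12\sum_{j\in\mathcal J}\sum_kw_k^2\,\mathrm E\,D_y^2\psi_j(z_j)[\tilde\epsilon_{j+k},\tilde\epsilon_{j+k}]+O_p\big((n/m)^{1/2}\big), \tag{7}
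$$
which is $O_p(n/m)$.

In Category II the gradient of $\ell(f_j,\cdot)$ vanishes at $G(\theta_0,f_j)$. Hence
$$
D_y^2\psi_j(\theta_0,f_j)[A,A]=\langle P(f_j)A,P(f_j)A\rangle_{f_j}.
$$
By (14) and uniform continuity, the expectation in (7) is $\|P(f_j)\|_{HS}^2+o(1)$. Since $m\sum w_k^2\to\kappa$, passage from the Riemann sum to the integral completes the proof. ∎

**Proof of Theorem 2.** Let $M$ be the fixed set of $G_0$. By nesting, $G_1$ fixes $M$ pointwise, so it is also in Category II. Put $g_{ij}=G_i(z_j)$ and
$$
\nu_j=g_{1j}-g_{0j},\qquad d_j=\ell(f_j,g_{1j})-\ell(f_j,g_{0j}),
$$
$$
\Gamma_j(\zeta)=\langle g_{1j}-f_j,DG_1(z_j)\zeta\rangle_{g_{1j}}-\langle g_{0j}-f_j,DG_0(z_j)\zeta\rangle_{g_{0j}}.
$$
With $\Lambda=L(G_1)-L(G_0)$, Theorem 1 gives
$$
\Delta=\sum_jd_j+\Lambda+\frac\kappa{2h}\{\mathcal A+o_p(1)\},\qquad
\Lambda=O_p\Big(\Big\{\sum_j(|\nu_j|^2+|\Gamma_j|^2)\Big\}^{1/2}\Big). \tag{8}
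$$
The bound on $\Lambda$ uses Lemma 1(ii) for the terms in $\epsilon_j$ and $\xi_j$. For the term in $\delta$ it uses A5 and the Cauchy–Schwarz inequality.

*Case 1.* By (6), $g_{ij}-f_j=O(h^2)$. Thus $d_j=O(h^4)$ and $\Lambda=O_p(n^{1/2}h^2)$. The first two terms of (8) are $o_p(1/h)$ if $nh^5\to0$.

*Case 2.* Convexity gives $\bar f_j\in M$, so $g_{0j}=g_{1j}=\bar f_j$ and $d_j=0$. Also $\Lambda=O_p(n^{1/2}h^2)=o_p(1/h)$ if $nh^6\to0$.

*Case 4.* Differentiate the identities $G_0(\theta,G_i(\theta,y))=G_0(\theta,y)$, $i=0,1$, at $(\theta_0,y)$ with $y\in M$, and subtract. This gives $P_0(y)(DG_1-DG_0)(\theta_0,y)=0$. For efficient $G_0$ it follows that
$$
\langle P_0(y)A,(DG_1-DG_0)(\theta_0,y)\zeta\rangle_y=0\quad\text{for all }A,\zeta\text{ and all }y\in M. \tag{9}
$$
If $G_0$ is also flat, the segment from $\bar f_j$ to $f_j$ lies in $M$, so $P_0(\bar f_j)$ fixes $\bar f_j-f_j$. Then $d_j$, $\nu_j$ and $\Gamma_j$ all vanish, and (8) gives the result.

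*Cases 3 and 5.* Drop the index $j$ and write $P=P_0(g_0)$. The map $G_0(\theta_0,\cdot)$ sends $f,g_0,g_1$ to $f,g_0,g_0$. Expanding it about $g_0$, we obtain
$$
g_0-f=P(g_0-f)+O(h^4),\qquad P\nu=O(|\nu|^2). \tag{10}
$$
Since $P$ is self-adjoint,
$$
\langle g_0-f,\nu\rangle_{g_0}=O(h^2|\nu|^2+h^4|\nu|).
$$
The Hessian of $\ell(f,\cdot)$ is uniformly positive definite near $f$. Hence, for large $n$,
$$
d\ge\langle g_0-f,\nu\rangle_{g_0}+2c|\nu|^2\ge c|\nu|^2-Ch^8. \tag{11}
$$

Next,
$$
\Gamma(\zeta)=\langle g_0-f,(DG_1-DG_0)(\theta_0,\bar f)\zeta\rangle_{g_0}+O(|\nu||\zeta|).
$$
Replace $\bar f$ by $g_0$ in the derivative, and then $g_0-f$ by $P(g_0-f)$. By (6) and (10), each replacement costs $O(h^4|\zeta|)$. The resulting inner product is zero by (9). Thus
$$
|\Gamma_j|\le C(|\nu_j|+h^4). \tag{12}
$$

Put $v_n=\sum_j|\nu_j|^2$. Then $\Lambda=O_p(v_n^{1/2}+n^{1/2}h^4)$. Together with (8), (11) and the inequality $2xy\le x^2+y^2$, this gives
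$$
\Delta\ge\frac c2v_n-O_p(1+nh^8)+\frac\kappa{2h}\{\mathcal A+o_p(1)\}.
$$
If $nh^9\to0$, the negative term is $o_p(1/h)$, which proves case 3. In case 5, (6) gives
$$
\nu_j=\tfrac12\mu_2h^2\{P_1(f_j)-P_0(f_j)\}f''(\lambda_j)+o(h^2).
$$
Hence $v_n\ge cnh^4$, and the negative term is $o_p(v_n+1/h)$. ∎

**Proof of Proposition 1.** If $\tau=0$, then $\varphi''=c_\varphi\varphi^2$. Integration over a period gives $c_\varphi=0$, so $\varphi$ would be constant. Hence $\tau>0$.

By flatness, $d_j=0$ and $\nu_j=0$. Put $Q=\sigma^{-1}-\sigma_d^{-1}$, so that $\mathrm{tr}(Q\sigma)=0$ and $\mathrm{tr}\{(Q\sigma)^2\}=\varrho$. From (2),
$$
DG_0(z_j)\zeta_j=\sigma\,\mathrm{tr}(\sigma_d^{-1}\xi_j)/r+\bar\varphi_j\{\delta-\sigma\,\mathrm{tr}(\sigma_d^{-1}\delta)/r\}.
$$
Consequently
$$
\Lambda=\sum_j\frac{\bar\varphi_j-\varphi_j}{\bar\varphi_j^2}\{\mathrm{tr}(Q\xi_j)-\bar\varphi_j\,\mathrm{tr}(Q\delta)\}.
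$$

Parseval's identity gives $\mathrm{tr}(Q\delta)=(4\pi/n)\sum_j\mathrm{tr}(Q\epsilon_j)+O_p(1/n)$. Insert this and $\xi_j=\sum_kw_k\epsilon_{j+k}$, and collect the coefficient of each $\mathrm{tr}(Q\epsilon_l)$. By (6), it is
$$
\tfrac12\mu_2h^2\{\varphi''(\lambda_l)/\varphi_l^2-c_\varphi+o(1)\},
$$
except at $O(m)$ indices near $0$ and $N$, where it is $O(h^2)$. Lemma 1(ii) now yields
$$
\frac{\Lambda}{n^{1/2}h^2}=\frac{\mu_2}{2n^{1/2}}\sum_j\Big\{\frac{\varphi''(\lambda_j)}{\varphi_j^2}-c_\varphi\Big\}\mathrm{tr}(Q\epsilon_j)+o_p(1).
$$

Diagonalizing $\sigma^{1/2}Q\sigma^{1/2}$, we can write $\mathrm{tr}(Q\epsilon_j)=\sum_aq_a(I_j^{(a)}-\varphi_j)$. Here $\sum q_a^2=\varrho$, and the $I^{(a)}$ are periodograms of independent Gaussian series with spectral density $\varphi$.

For such a series and $\phi\in C^1[0,\pi]$, the central limit theorem for spectral means (Brillinger, 1981, Section 5.10) states that
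$$
n^{-1/2}\sum_j\phi(\lambda_j)(I_j^{(a)}-\varphi_j)\Rightarrow N\Big(0,\frac1{2\pi}\int_0^\pi\phi^2\varphi^2\,d\lambda\Big).
$$
It extends to continuous $\phi$ by uniform approximation and Lemma 1(ii). Thus $\Lambda/(\tau n^{1/2}h^2)\Rightarrow N(0,1)$. The assertion follows from (8) by passing to subsequences along which $n^{1/2}h^3=m^3/n^{5/2}$ converges in $[0,\infty]$. ∎

**Proof of Proposition 2.** We have $\beta_\Sigma=(0,1/2)$ and $C_\Sigma=3/4$. By Lemma 4, $G_0$ is in Category II.

By Lemma 3, the metric at $x$ in the coordinates (3) is
$$
\langle\dot y_{ZZ},\dot y_{ZZ}\rangle_{x_{ZZ}}+(\dot C/C_x)^2+2\dot\beta x_{ZZ}\dot\beta^*/C_x .
$$
The map $P_0$ is the identity on the five real coordinates $(\dot y_{ZZ},\dot C)$, and sends $\dot\beta$ to $(0,\dot\beta_2)$. At $x=f(\lambda)$, the latter map has squared real Hilbert–Schmidt norm $2x_{22}(x_{ZZ}^{-1})_{22}=8/3$. So $\mathrm{AMISE}(G_0)=23/6$ and $\mathcal A=2/3$.

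In the notation of Lemma 4, put $s=1-\omega(k)$. Then $S_{12}=S_{23}=s/2$ and $S_{13}=1/4$, so
$$
\beta_S=(\beta_1,\beta_2)=\Big(\frac{1-s^2}{4-s^2},\ \frac{3s}{2(4-s^2)}\Big).
$$
Thus $\beta_1\sim\frac23\omega(k)$ and $\beta_2-\frac12\sim-\frac56\omega(k)$. Lemmas 3 and 4 give
$$
d_j=\frac{\beta_1^2+\beta_1(\beta_2-1/2)}{C_S}\sim-\frac4{27}\omega(k)^2\sim-\frac{\mu_2^2k^4h^4}{27}.
$$
Finally, $\Lambda=O_p(n^{1/2}h^2)=o_p(nh^4+1/h)$. Substitution in (8) completes the proof. ∎

**Proof of Theorem 5.** Choose distinct nonzero integers $p,q$, with $p\ne-2q$, such that
$$
R=\frac{\mu_4}{3\mu_2^2}\cdot\frac{2q-p}{2q+p}\in(1,3).
$$
This is possible because the last fraction takes a dense set of values. With independent standard normal $e_a$, define
$$
V_1=e_1,\quad V_2=V_1+e_2,\quad V_3=V_1+V_2+e_3,\quad V_4=qV_1+(p-q)V_2+e_4 .
$$
Let $\Sigma$ be the variance matrix of $V$. Take independent copies $V_t$, and put
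$$
X_t=(V_{t-pk,1},V_{t,2},V_{t,3},V_{t-qk,4})'.
$$
The entries of $\Sigma^{-1}$ in positions $12,13,23,14,24,34$ are $q(p-q),-1,-1,-q,q-p,0$. By Lemma 4, the graph lacks only $\{3,4\}$.

Write $x=\omega(pk)$, $y=\omega(qk)$ and $z=\omega((p-q)k)$. The matrix $S-\Sigma$ has zero diagonal, and its entries in the same six positions are
$$
-x,\quad -2x,\quad 0,\quad -pz,\quad -(2p-q)y,\quad -(3p-q)y .
$$
Let $Z=\{1,2\}$. Let $v_3=(-1,-1,1,0)'$ and $v_4=(-q,q-p,0,1)'$, so that $v_a'V=e_a$. Let $A$ and $B$ consist of the first two entries of the rows $v_3'S$ and $v_4'S$. Multiplication gives
$$
A=(-x,\,x),\qquad B=\big((p-q)x-pz,\ qx-(2p-q)y\big),
$$
$$
v_3'Sv_4=(2q-p)x+p(z-y).
$$

The rows of $\beta_S-\beta_\Sigma$ are $AS_{ZZ}^{-1}$ and $BS_{ZZ}^{-1}$, and $C_\Sigma$ is the identity. For the pair $(\Sigma,S)$, the quantities of Lemma 3 are therefore
$$
\chi=v_3'Sv_4-AS_{ZZ}^{-1}B',\qquad \eta=AS_{ZZ}^{-1}\Sigma_{ZZ}S_{ZZ}^{-1}B'.
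$$
With $t=\mu_2k^2h^2/2$, expansion (15) gives
$$
A\sim tp^2(-1,1),\qquad B\sim tq(p-q)\,(p,\ p-q).
$$
Since $(-1,1)\Sigma_{ZZ}^{-1}=(-3,2)$, we obtain
$$
\eta\sim AS_{ZZ}^{-1}B'\sim-\tfrac14\mu_2^2k^4h^4\,p^2q(p-q)(p+2q).
$$

In $v_3'Sv_4$ the terms in $M_2$ of (15) cancel exactly, because $(2q-p)p^2+p\{(p-q)^2-q^2\}=0$. The terms in $M_4$ give
$$
v_3'Sv_4\sim\tfrac1{12}\mu_4k^4h^4\,p^2q(p-q)(p-2q)\sim R\eta .
$$
Hence $\chi\sim(R-1)\eta$. By Lemmas 3 and 4,
$$
d_j\sim(R-1)(R-3)\eta^2\sim-c_uk^8h^8,
$$
where
$$
c_u=\tfrac1{16}\mu_2^4\,p^4q^2(p-q)^2(p+2q)^2(R-1)(3-R)>0.
$$

Also $|\nu_j|=O(|\chi|)=O(h^4)$. By (12), $\Lambda=O_p(n^{1/2}h^4)=o_p(nh^8+1/h)$. Since $\mathcal A=1$, (8) gives the stated expansion.

For $u\equiv1$, take $p=-1$ and $q=1$. Then $R=9/5$ and $c_u=2\pi^8/675$, and relabelling the innovations gives (5). ∎

**Proof of Theorem 3.** Case 2 follows from Proposition 1 with $\varphi(\lambda)=(2+\cos\lambda)/(4\pi)$ and any nondiagonal $\sigma$. In case 1, $m^5/n^4$ is bounded away from zero along a subsequence. For $k$ large enough, Proposition 2 gives $\Pr(\Delta>0)\to0$ along it. Case 3 follows in the same way from Theorem 5. ∎

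**Proof of Theorem 4.** The graphs in Category II are those containing $E$, and there are finitely many graphs. If all components of $E$ are complete, $G_E$ is flat. All the sufficiency statements therefore follow from Corollary 1 and cases 3 and 4 of Theorem 2.

For necessity in part 3, use Theorem 5 with $k$ large, as in the preceding proof, and append $r-4$ independent white noise components. The CVLL is additive over the connected components of a graph, so the effect of adding $\{3,4\}$ is unchanged.

It remains to construct the process in part 2. Since $E$ has an incomplete component, we may label the vertices so that $\{1,2\},\{1,3\}\in E$ and $\{2,3\}\notin E$. We compare $G_0=G_E$ with $G_1=G_{E\cup\{\{2,3\}\}}$.

*Step 1: a pair of bumps.* Let $b_2,b_3$ be smooth probability densities with disjoint supports in $[-\varepsilon,\varepsilon]$, where $\varepsilon<1/4$. Put $B_a(x)=\int b_a(x+v)u(v)\,dv$ and
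$$
\gamma=\int\big(3B_2^2B_3^2-2b_2B_2B_3^2-2b_3B_2^2B_3\big)\,dx .
$$
The functions $B_a$ are bounded by $u(0)$. As $\varepsilon\to0$, they tend to $u$ almost everywhere, and to $u(0)$ uniformly on $[-\varepsilon,\varepsilon]$. Thus
$$
\gamma\to3\int u^4-4u(0)^3\le-u(0)^3.
$$
Fix $b_2,b_3$ with $\gamma<0$.

*Step 2: the spectrum.* For each edge $e\in E$ other than $\{1,2\}$ and $\{1,3\}$, choose a nonzero smooth function $\alpha_e$ bounded by $1/2$. These functions are to have disjoint compact supports in $(1,3)$.

We choose sample sizes $n_1<n_2<\cdots$ inductively, with $h_i=m(n_i)/n_i$. For $a=2,3$ and $\lambda\in[0,\pi]$, set
$$
\alpha_{1a}(\lambda)=\sum_{i\ge1}2^{-i}h_i^2\sum_{l=0}^{L_i}b_a\Big(\frac{\lambda-t_{il}}{2\pi h_i}\Big),\qquad t_{il}=4^{-i}+6\pi h_il,\quad L_i=\Big[\frac{4^{-i}}{6\pi h_i}\Big].
$$
Call the $i$th summand *level $i$*. Since $h\to0$ and $\limsup nh^9=\infty$, we can require that
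$$
n_ih_i^9\ge10^{4i},\qquad h_i\le8^{-i}/100,\qquad n_{i-1}h_i^8\le1\quad(i\ge2). \tag{13}
$$
We also take $h_i$ so small that level $i$ is bounded by $1/2$, and that no interval of length $2\pi h_i$ meets the previously constructed supports of two different edges.

Different levels have disjoint supports, which accumulate only at zero. Level $i$ and its first two derivatives tend to zero uniformly as $i\to\infty$. Hence the even periodic extensions of all the $\alpha_e$ are $C^2$.

Let $J_e$ have ones in the two positions corresponding to $e$ and zeros elsewhere, and put
$$
f=\mathrm{Id}+\sum_{e\in E}\alpha_eJ_e .
$$
At each frequency at most one $\alpha_e$ is nonzero. So $f$ is the spectral density of a process satisfying A1–A3, and its graph is exactly $E$.

*Step 3: the comparison.* Take $n=n_i$ and consider the window $[\lambda_j-\pi h,\lambda_j+\pi h]$. If it meets the support of at most one $\alpha_e$, both characterizations fix $\bar f_j$, and $d_j=0$.

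Otherwise, by construction, it meets only levels above $i$, or only the two bumps at a single centre $t_{il}$. In both cases $f_j$ and $\bar f_j$ equal the identity outside the block $\{1,2,3\}$. By (4), $G_1$ fixes $\bar f_j$, while $G_0$ replaces its $(2,3)$ entry by $\bar\alpha_{12}\bar\alpha_{13}$. Lemma 3 applies to this block with $Z=\{1\}$ and
$$
\chi=-\bar\alpha_{12}\bar\alpha_{13},\qquad \eta=(\bar\alpha_{12}-\alpha_{12})(\bar\alpha_{13}-\alpha_{13}).
$$
Windows meeting only levels above $i$ thus contribute $O(n_ih_{i+1}^8)=O(1)$ to $\sum_jd_j$.

Near $t_{il}$, put $x=(\lambda_j-t_{il})/(2\pi h)$. This variable runs over a grid of mesh $1/m$, and $\bar\alpha_{1a}=2^{-i}h^2\{B_a(x)+o(1)\}$ uniformly. Since $b_2b_3=0$, each centre contributes $m16^{-i}h^8\{\gamma+o(1)\}$. Hence, for large $i$,
$$
\sum_jd_j\le-c\,64^{-i}nh^8+O(1).
$$

In every window $\nu_j=O(h^4)$, so (12) gives $\Lambda=O_p(n^{1/2}h^4)$. By (13),
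$$
n^{1/2}h^4\le100^{-i}nh^8,\qquad 1/h\le10^{-4i}nh^8.
$$
The first term of (8) therefore dominates, and $\Pr(\Delta<0)\to1$ along $(n_i)$. ∎

### Lemmas

We use the standard approximation of a Fourier transform by that of the innovations (compare Brockwell and Davis, 1991, Theorem 10.3.1). Under A1–A3,
$$
X_t=\sum_s\Psi_se_{t-s},\qquad \Psi(\lambda)=\sum_s\Psi_se^{-is\lambda}=\{2\pi f(\lambda)\}^{1/2},
$$
where the $e_t$ are independent standard normal vectors and $|\Psi_s|=O(s^{-2})$. Define
$$
\tilde W_j=\frac{\Psi(\lambda_j)}{\sqrt{2\pi n}}\sum_{t=1}^ne_te^{-it\lambda_j},\qquad \tilde\epsilon_j=\tilde W_j\tilde W_j^*-f_j,\qquad \tilde\xi_j=\sum_kw_k\tilde\epsilon_{j+k}.
$$
Call $j$ and $l$ *equivalent* if $j\equiv\pm l\pmod n$. The $\tilde\epsilon_j$ are centred, have bounded moments of every order, and are independent across equivalence classes. For $0<j<n/2$, $\tilde W_j$ is circular complex normal with variance $f_j$, so
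$$
\mathrm E\,\langle A,\tilde\epsilon_j\rangle_{f_j}\langle B,\tilde\epsilon_j\rangle_{f_j}=\langle A,B\rangle_{f_j}. \tag{14}
$$
We write $\|\cdot\|_p$ for the $L^p$ norm.

**Lemma 1.** *Assume A1–A4, and fix an integer $p\ge2$.*

*(i) $\|\epsilon_j-\tilde\epsilon_j\|_p=O(n^{-1/2})$ and $\|\xi_j\|_p+\|\tilde\xi_j\|_p=O(m^{-1/2})$.*

*(ii) For nonrandom linear forms $A_l$ indexed by at most $n$ consecutive integers, $\sum_lA_l(\epsilon_l)$ and $\sum_lA_l(\xi_l)$ have $L^2$ norm at most $C(\sum_l|A_l|^2)^{1/2}$.*

*(iii) $\|\hat f_j^{-1}\|_p=O(1)$ as $n\to\infty$.*

**Proof of Lemma 1.** (i) We have
$$
W_j-\tilde W_j=(2\pi n)^{-1/2}\sum_s\Psi_se^{-is\lambda_j}U_{sj},
$$
where $U_{sj}$ is a sum of at most $2|s|$ distinct $e_t$ with coefficients of modulus one. Its $L^p$ norm is thus at most $Cn^{-1/2}\sum_s|s|^{1/2}|\Psi_s|$, and Hölder's inequality gives the first bound. Since $w_k\le C/m$, Rosenthal's inequality gives the bound for $\tilde\xi_j$, and hence for $\xi_j$.

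(ii) For $\sum A_l(\tilde\epsilon_l)$ the bound follows from independence, since each class occurs at most twice. By (i), removing the tilde costs at most $Cn^{-1/2}\sum|A_l|\le C(\sum|A_l|^2)^{1/2}$. For $\xi_l$, apply this to $\sum_lA_l(\epsilon_{l+k})$ and average over $k$.

(iii) For large $n$, the window of $j$ contains $m/2$ indices $l\ne j$ with $0<l<n/2$. Form $[m/\{2(r+p)\}]$ disjoint groups of $r+p$ of them. Since $w_k\ge c/m$ on the window, $\hat f_j$ dominates a fixed positive multiple of the average of the group sums $T=\sum W_lW_l^*$. The function $y\mapsto|y^{-1}|^p$ is convex and decreasing, so it suffices to bound $\mathrm E|T^{-1}|^p$.

Up to a common constant, the real and imaginary parts of the $W_l$ in a group are orthonormal combinations of the data. By A2, the eigenvalues of their variance matrix lie in a fixed compact subset of $(0,\infty)$. Their joint density is therefore bounded by a constant times a fixed spherical normal density. Under the latter, $T$ is complex Wishart with $r+p$ degrees of freedom. Its density contains the factor $(\det T)^p$, so $\mathrm E|T^{-1}|^p<\infty$. ∎

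**Lemma 2.** *Assume A1–A4. Let $B_j$ and $H_j$ be uniformly bounded nonrandom bilinear and trilinear forms, and let $\mathcal J=\{j:m<j<N-m\}$. Each of*
$$
\sum_jB_j(\epsilon_j,\xi_j),\qquad \sum_jH_j(\epsilon_j,\xi_j,\xi_j),\qquad \sum_jB_j(\xi_j,\xi_j)-\sum_{j\in\mathcal J}\sum_kw_k^2\,\mathrm EB_j(\tilde\epsilon_{j+k},\tilde\epsilon_{j+k})
$$
*is $O_p((n/m)^{1/2})$.*

**Proof of Lemma 2.** First replace every variable by its tilde version. In the second and third sums, Lemma 1(i) bounds the $L^1$ error by $Cn\cdot n^{-1/2}m^{-1/2}$. With $R_l=\epsilon_l-\tilde\epsilon_l$, the error in the first sum is
$$
\sum_jB_j(R_j,\xi_j)+\sum_l\Big\{\sum_jw_{l-j}B_j(\tilde\epsilon_j,\cdot)\Big\}(R_l).
$$
The linear form in braces has $L^2$ norm $O(m^{-1/2})$, so the same bound holds.

The first sum is now $\sum_{j,k}w_kB_j(\tilde\epsilon_j,\tilde\epsilon_{j+k})$. Since $w_0=0$, only $O(m)$ of its terms have equivalent indices, and these contribute $O_p(1)$. Every other term is centred, and is correlated only with the boundedly many terms involving the same pair of classes. Their sum has variance $O(n\sum w_k^2)=O(n/m)$.

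In the other two sums each term has $L^2$ norm $O(1/m)$, so the indices outside $\mathcal J$ contribute $O_p(1)$. For $j\in\mathcal J$, the variables in the window, including $\tilde\epsilon_j$, are independent. Thus $H_j(\tilde\epsilon_j,\tilde\xi_j,\tilde\xi_j)$ has mean zero, and $B_j(\tilde\xi_j,\tilde\xi_j)$ has the displayed mean. Terms more than $m$ apart are independent, so each sum has variance $O(nm\cdot m^{-2})$. ∎

**Lemma 3.** *For $x,y\in\mathcal P$, in the coordinates (3),*
$$
\ell(x,y)=\ell(x_{ZZ},y_{ZZ})+\ell(T,C_y),\qquad T=C_x+(\beta_y-\beta_x)x_{ZZ}(\beta_y-\beta_x)^*.
$$
*Suppose that $x,y$ are real, that $Y$ has two elements, and that $E$ lacks only the edge $Y$. Let $\chi$ and $\eta$ be the off-diagonal entries of $C_y$ and $T$. As $C_y$ and $T$ tend to the identity,*
$$
\ell(x,y)-\ell(x,G_E(y))=\{1+o(1)\}\chi^2-\{2+o(1)\}\chi\eta .
$$

**Proof of Lemma 3.** The first identity follows from the block formulae for the determinant and the inverse. By (4), $G_E$ sets $\chi$ to zero and keeps the other coordinates, so it does not change $T$. If $c_1,c_2$ are the diagonal entries of $C_y$, then
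$$
\ell(T,C_y)=\log(c_1c_2-\chi^2)+\frac{T_{11}c_2+T_{22}c_1-2\chi\eta}{c_1c_2-\chi^2}.
$$
Subtracting the value at $\chi=0$ gives the result. ∎

**Lemma 4.** *Let $X_{t,a}=V_{t-k_a,a}$, where the $V_t$ are independent $N(0,\Sigma)$ vectors and $\Sigma$ is positive definite. Put $U(\lambda)=\mathrm{diag}(e^{-ik_a\lambda})$ and $S_{ab}=\Sigma_{ab}\{1-\omega(k_a-k_b)\}$, where $\omega(k)=\sum_lw_l(1-\cos k\lambda_l)$. Then*
$$
2\pi f(\lambda)=U(\lambda)\Sigma U(\lambda)^*,\qquad 2\pi\bar f_j=U(\lambda_j)SU(\lambda_j)^*.
$$
*For the characterizations of Example 3 and Section 5,*
$$
d_j=\ell(\Sigma,G_1(S))-\ell(\Sigma,G_0(S))\quad\text{for all }j.
$$
*Under A4, for fixed $k$,*
$$
\omega(k)=\frac{M_2k^2}2-\frac{M_4k^4}{24}+O(h^6),\qquad M_i=\sum_lw_l\lambda_l^i\sim\mu_ih^i. \tag{15}
$$

**Proof of Lemma 4.** The formula for $f$ is that of a pure delay, and the formula for $\bar f_j$ follows from $w_l=w_{-l}$. The characterizations in question commute with $y\mapsto cUyU^*$ for $c>0$ and diagonal unitary $U$. Applying this map to both arguments of $\ell$ adds $r\log c$, which cancels in $d_j$. Finally, (15) is the Taylor expansion of the cosine. ∎
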